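\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of the criterion for shared priors]{A Short Proof of the Cohomological Criterion for Shared Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If finitely many probability measures are positive multiples of one another wherever their domains overlap, must they be conditionals of a single measure? By a theorem of Biesel, McSwiggen, Theodosopoulos and Titelbaum, this holds for all families with a given overlap complex exactly when the first real cohomology of the complex vanishes. We prove both directions at once, on arbitrary measurable spaces, using a finite table. Its rows describe the measures, and its columns describe a cocycle. Our hypothesis includes agreement on which overlaps are null. The original definition omits this condition, and we show that the theorem is false without it.
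\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and motivation}

When can the beliefs of a group be traced to one prior by comparing its members two at a time? Let $I$ be a finite set of agents, where agent $i$ holds a probability measure $P_i$ on a subset $A_i$ of a measurable space. An \emph{ur-prior} is a probability measure whose conditional distribution on each $A_i$ is $P_i$. If one exists, the agents are \emph{pairwise compatible}: on $A_i\cap A_j$, the measures $P_i$ and $P_j$ differ by a positive factor. Biesel, McSwiggen, Theodosopoulos and Titelbaum \cite{BMTT} discovered that the converse is governed by the \emph{overlap complex}. Its faces are the sets of agents who all give positive probability to the intersection of their domains.

\begin{theorem}\label{thm:intro}
For a finite simplicial complex $\mathcal X$, the following are equivalent:
\begin{itemize}
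\item Every pairwise compatible family of agents with overlap complex $\mathcal X$ has an ur-prior.
\item $H^1(\mathcal X,\mathbb R)=0$.
\end{itemize}
\end{theorem}

This is the main theorem of \cite{BMTT}, with one necessary correction. The definition of compatibility printed there lets an overlap be null for one agent and not for the other, and the theorem then fails for two agents (Example \ref{ex:null}). The definition used here amounts to requiring an ur-prior for each pair, which is how the introduction of \cite{BMTT} describes the notion. No true case of the printed statement is lost (Remark \ref{rem:weak}).

We give a simpler proof. Cut the state space into the cells of the Venn diagram of the sets $A_i$, and tabulate their probabilities, with a row for each agent and a column for each non-null cell. The \emph{rows} are proportional on overlaps exactly when the \emph{columns} agree about the ratio between any two agents. A system of such columns is just a way of writing down a cocycle. An ur-prior exists exactly when each entry is a row factor times a column factor, and this is also what it means for the cocycle to be a coboundary. This reading shortens the argument in two ways.

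First, one lemma gives both directions. The counterexamples in \cite{BMTT} need their own calculation: measures are built from a cocycle and an ordering of the agents, normalized, and checked for compatibility, and then a second cocycle is computed from them and compared with the first. Here we only fill in the columns of a table.

Second, the measure theory ends once the table is written down. The original proof shows that a ratio of probabilities is independent of the event used to compute it, evaluates it on triple overlaps, rescales the measures, verifies that they agree, and glues them. Here the cocycle identity is cancellation within one column, and the ur-prior is a finite sum over disjoint cells.

The same lemma also sharpens the converse. Our counterexamples have as few states as possible, and they can instead be placed on the domains of any pairwise compatible family with the given overlap complex (Remark \ref{rem:sharp}).

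After a review of earlier work, Section \ref{sec:def} gives the definitions and two examples, and Section \ref{sec:coh} recalls first cohomology. The proof is in Section \ref{sec:proof}, and Section \ref{sec:future} raises two questions.

\subsection{Background and related literature}

Biesel \cite{Biesel} obtained an ur-prior for pairwise compatible agents who all give positive probability to a common event, by rescaling and gluing. The proof in \cite{BMTT} extends that method, and it is the only earlier proof of Theorem \ref{thm:intro} that we know. Two of its ideas are retained here: the obstruction is a cocycle of probability ratios, and faces of the complex can serve as states in a counterexample. Decomposition into disjoint pieces is standard, and also underlies the gluing of measures in \cite[Theorem 8]{Biesel}.

Factorization of a table is a familiar test of compatibility. For conditional distributions of two random variables, see Arnold and Press \cite{AP} and Song et al.\ \cite{Song}. In that setting Emerson \cite[Theorem 5]{Emerson} counts the independent nonlocal constraints by a first homology group. Morton \cite{Morton} describes the algebraic relations among conditional probabilities on a finite space. In matrix theory, Curto, Degeratu and Itskov \cite{CDI} derive rank-one completions from the vanishing of the first cohomology of a clique complex. Reading an incidence table by both rows and columns goes back to Dowker \cite{Dowker}. Our contribution is to reduce both halves of Theorem \ref{thm:intro} to one such reading. The proof uses no result from these papers.

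\section{Definitions and examples}\label{sec:def}

Let $I$ be a nonempty finite set and $A$ a measurable space. Each agent $i\in I$ has a measurable set $A_i\subseteq A$ and a probability measure $P_i$ on it. Measures on subsets of $A$ are extended by zero. We write $\mu\propto\nu$ if $\mu=t\nu$ for some $t>0$. Thus the zero measure is proportional to itself and to no other measure.

\begin{definition}[Ur-prior]
A probability measure $P$ on $\bigcup_i A_i$ is an \emph{ur-prior} if $P\propto P_i$ on $A_i$ for every $i$. Equivalently, $P(A_i)>0$ and $P(\,\cdot\mid A_i)=P_i$ for every $i$.
\end{definition}

\begin{definition}[Pairwise compatibility]\label{def:compat}
The agents are \emph{pairwise compatible} if $P_i\propto P_j$ on $A_i\cap A_j$ for all $i,j$.
\end{definition}

\begin{definition}[Overlap complex]
The faces of the \emph{overlap complex} are the nonempty sets $J\subseteq I$ such that $P_i\bigl(\bigcap_{j\in J}A_j\bigr)>0$ for every $i\in J$.
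\end{definition}

\begin{example}
In this variant of \cite[Example 3]{Biesel}, each row gives an agent's probabilities up to scale. A blank marks a state outside that agent's domain, and $t>0$.
\[
\begin{array}{c|ccc}
 & x & y & z\\ \hline
P_1 & 1 & 1 & \\
P_2 & & 1 & 1\\
P_3 & t & & 1
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
 & x & y & z & w\\ \hline
P_1 & 1 & 1 & & 1\\
P_2 & & 1 & 1 & 1\\
P_3 & t & & 1 & 1
\end{array}
\]
In both tables an ur-prior exists exactly when $t=1$. On the left, the columns occupy the three edges of a hollow triangle, and the agents are pairwise compatible for every $t$. On the right, the column $w$ fills the triangle, and pairwise compatibility forces $t=1$.
\end{example}

\begin{example}\label{ex:null}
Definition 2.2 of \cite{BMTT} requires $P_i\propto P_j$ on $A_i\cap A_j$ only when both agents give that set positive probability. Call this \emph{weak compatibility}. Take $A_1=\{x,y\}$ and $A_2=\{y\}$, and let $P_1$ and $P_2$ be the point masses at $x$ and $y$. These agents are weakly compatible. Their overlap complex consists of two isolated vertices, so its first cohomology vanishes. Yet they have no ur-prior $P$, because agent 1 requires $P(\{y\})=0$ and agent 2 requires $P(\{y\})>0$.

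The missing condition is used at the gluing step of \cite[Theorem 4.1]{BMTT}. Agreement is checked there along the edges of the complex, but is needed for all pairs of agents.
\end{example}

\section{Simplicial cohomology and potentials}\label{sec:coh}

Let $\mathcal X$ be a simplicial complex with vertex set $I$. We write cochains multiplicatively.

\begin{definition}[Cocycles, potentials and coboundaries]
A \emph{cochain} assigns a number $c(i,j)>0$ to each ordered pair with $\{i,j\}\in\mathcal X$, subject to $c(j,i)=1/c(i,j)$. In particular $c(i,i)=1$. It is a \emph{cocycle} if
\[
c(k,i)\,c(i,j)=c(k,j)\qquad\text{whenever }\{i,j,k\}\in\mathcal X.
\]
A \emph{potential} of $c$ on a set $\sigma\subseteq I$ is a function $p\colon\sigma\to(0,\infty)$ with $c(i,j)=p(j)/p(i)$ for all edges $\{i,j\}\subseteq\sigma$. A \emph{coboundary} is a cochain with a potential on all of $I$.
\end{definition}

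Taking logarithms gives the usual real $1$-cocycles and $1$-coboundaries. So $H^1(\mathcal X,\mathbb R)=0$ means that every cocycle is a coboundary. We need one standard observation.

\begin{lemma}\label{lem:potential}
A cochain is a cocycle if and only if it has a potential on every face.
\end{lemma}

\begin{proof}
If $c$ is a cocycle and $k$ is any vertex of a face $\sigma$, then $c(k,\cdot)$ is a potential on $\sigma$. Conversely, a potential on $\{i,j,k\}$ gives the cocycle identity by cancellation.
\end{proof}

\section{Cohomology and ur-priors}\label{sec:proof}

For nonempty $\sigma\subseteq I$, let the \emph{cell} $E_\sigma$ be the set of states that lie in $A_i$ for exactly those $i$ that belong to $\sigma$. The cells are measurable and disjoint, and for nonempty $J\subseteq I$,
\begin{equation}\label{eq:cells}
\bigcap_{j\in J}A_j=\bigcup_{\sigma\supseteq J}E_\sigma .
\end{equation}
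A \emph{table} for the agents is a family $S$ of nonempty subsets of $I$, with a probability measure $Q_\sigma$ on $E_\sigma$ and a \emph{column} $p_\sigma\colon\sigma\to(0,\infty)$ for each $\sigma\in S$, such that
\begin{equation}\label{eq:table}
P_i\ \propto\sum_{\sigma\in S,\ \sigma\ni i}p_\sigma(i)\,Q_\sigma\qquad\text{for every }i\in I.
\end{equation}

\emph{Pairwise compatible agents always have a table.} Indeed, the measures $P_i$ with $i\in\sigma$ are proportional on $E_\sigma$. So on that cell they either all vanish or are all positive multiples of one probability measure $Q_\sigma$. Let $S$ consist of the sets $\sigma$ of the second kind, and put $p_\sigma(i)=P_i(E_\sigma)$.

\begin{lemma}\label{lem:table}
For any agents with a table:
\begin{enumerate}
\item[(a)] The faces of the overlap complex are the nonempty subsets of members of $S$.
\item[(b)] The agents are pairwise compatible if and only if the columns are potentials of a single cocycle.
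\item[(c)] The agents have an ur-prior if and only if the columns are potentials of a single coboundary.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:cells} and \eqref{eq:table}, an agent in $J$ gives positive probability to $\bigcap_{j\in J}A_j$ exactly when some $\sigma\in S$ contains $J$.

(b) On $A_i\cap A_j$, only the terms of \eqref{eq:table} with $i,j\in\sigma$ survive. Since the cells are disjoint, $P_i\propto P_j$ there exactly when $p_\sigma(j)/p_\sigma(i)$ is the same for all such $\sigma$. This holds for all $i,j$ exactly when the columns are potentials of a single cochain. By (a) and Lemma \ref{lem:potential}, that cochain is a cocycle.

(c) The columns are potentials of the coboundary $a(j)/a(i)$ exactly when each $p_\sigma/a$ is constant on $\sigma$, that is, when
\[
p_\sigma(i)=a(i)\,b_\sigma\qquad(i\in\sigma\in S)
\]
for some numbers $b_\sigma>0$. In that case \eqref{eq:table} shows that $\sum_{\sigma\in S}b_\sigma Q_\sigma$, once normalized, is an ur-prior. Conversely, if $P$ is an ur-prior, then on $A_i$ the sum in \eqref{eq:table} equals $a(i)P$ for some $a(i)>0$. Evaluating at $E_\sigma$ gives $p_\sigma(i)=a(i)P(E_\sigma)$.
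\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathcal X$ be a finite simplicial complex on $I$, and understand pairwise compatibility as in Definition \ref{def:compat}.
\begin{enumerate}
\item If $H^1(\mathcal X,\mathbb R)=0$, then agents with overlap complex $\mathcal X$ have an ur-prior if and only if they are pairwise compatible.
\item If $H^1(\mathcal X,\mathbb R)\neq0$, then some pairwise compatible agents with overlap complex $\mathcal X$ have no ur-prior.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) An ur-prior $P$ gives $P_i\propto P\propto P_j$ on $A_i\cap A_j$. Conversely, pairwise compatible agents have a table, and the conditions in Lemma \ref{lem:table}(b) and (c) coincide when every cocycle is a coboundary.

(2) Let $c$ be a cocycle that is not a coboundary. Let $A=S$ be the set of maximal faces of $\mathcal X$, with all subsets measurable, and put $A_i=\{\sigma\in S:i\in\sigma\}$. Let $Q_\sigma$ be the point mass on $E_\sigma=\{\sigma\}$, take a potential $p_\sigma$ of $c$ on $\sigma$ from Lemma \ref{lem:potential}, and define $P_i$ by \eqref{eq:table}. Every vertex and every edge lies in a maximal face, so the sums are nonzero and the columns determine $c$. By Lemma \ref{lem:table}, these agents have overlap complex $\mathcal X$, are pairwise compatible, and have no ur-prior.
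\end{proof}

This proves Theorem \ref{thm:intro}. We add two complements.

\begin{remark}\label{rem:sharp}
Consider any pairwise compatible agents with overlap complex $\mathcal X$, and a table for them. By Lemma \ref{lem:table}(a), every maximal face belongs to $S$ and hence has a nonempty cell. So the counterexample above has the least possible number of states.

Moreover, if $H^1(\mathcal X,\mathbb R)\ne0$, we may keep the sets $A_i$, the family $S$ and the measures $Q_\sigma$, and replace the columns by potentials of a cocycle that is not a coboundary. By the same lemma, this gives a counterexample in which every agent keeps the original domain and null sets.
\end{remark}

\begin{remark}\label{rem:weak}
Part (2) implies its counterpart for weak compatibility. As for part (1), agents who are weakly compatible but not pairwise compatible never have an ur-prior. Thus Definition \ref{def:compat} excludes only families for which the printed conclusion is false.

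In fact, weak compatibility guarantees an ur-prior for all agents with overlap complex $\mathcal X$ if and only if $H^1(\mathcal X,\mathbb R)=0$ \emph{and every two vertices span an edge}. When all edges are present, the two notions of compatibility coincide and Theorem \ref{thm:main} applies. Suppose instead that $\{i,j\}\notin\mathcal X$. Take $A=\mathcal X$, let $A_k$ be the set of faces containing $k$, and let $P_k$ be uniform on $A_k$. These agents are pairwise compatible and have overlap complex $\mathcal X$. Now add the state $\{j\}$ to $A_i$, with $P_i$-probability zero. Among intersections of two or more domains, only $A_i\cap A_j$ changes, and it is null for $i$ but not for $j$. The overlap complex and weak compatibility are preserved, but there is no ur-prior.
\end{remark}

\section{Directions for future work}\label{sec:future}

The table relies on two features of the model. The first is that $I$ is finite. For infinitely many agents there is a further obstruction: the uniform distributions on $\{1,\dots,n\}$, $n\geq1$, are pairwise compatible and share a state, but have no ur-prior \cite[Remark 7]{Biesel}. For which infinite families of domains does pairwise compatibility still suffice?

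The second is the common $\sigma$-algebra, which lets the agents in $\sigma$ share one measure $Q_\sigma$. The authors of \cite{BMTT} propose giving each agent a separate $\sigma$-algebra. Finding $Q_\sigma$ then becomes an extension problem within each cell, and it would be useful to know when those problems can be solved independently of the cohomological one.

\begin{thebibliography}{9}

\bibitem{AP} Arnold, Barry C. and S. James Press. ``Compatible conditional distributions.'' \emph{Journal of the American Statistical Association} 84 (1989), 152--156.

\bibitem{Biesel} Biesel, Owen D. ``Sheaves of probability.'' Preprint, 2024. arXiv:2401.01968.

\bibitem{BMTT} Biesel, Owen D., Colin McSwiggen, Ted Theodosopoulos and Michael G. Titelbaum. ``Topological obstructions to shared priors.'' Preprint, 2025. arXiv:2512.09124.

\bibitem{CDI} Curto, Carina, Anda Degeratu and Vladimir Itskov. ``Flexible memory networks.'' \emph{Bulletin of Mathematical Biology} 74 (2012), 590--614. arXiv:1009.4958.

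\bibitem{Dowker} Dowker, C. H. ``Homology groups of relations.'' \emph{Annals of Mathematics} 56 (1952), 84--95.

\bibitem{Emerson} Emerson, Guy. ``On the complexity of the compatibility problem for succinctly encoded conditional distributions.'' Preprint, 2026. arXiv:2608.31120.

\bibitem{Morton} Morton, Jason. ``Relations among conditional probabilities.'' \emph{Journal of Symbolic Computation} 50 (2013), 478--492.

\bibitem{Song} Song, Chwan-Chin, Lung-An Li, Chong-Hong Chen, Thomas J. Jiang and Kun-Lin Kuo. ``Compatibility of finite discrete conditional distributions.'' \emph{Statistica Sinica} 20 (2010), 423--440.

\end{thebibliography}

\end{document}
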